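# Calculating Compactness: Expert Advice meets Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The compactness $\zeta$ of an expert prediction matrix governs the burn-in and the label complexity of ActiveHedge (Kumar et al., 2022), which takes an estimate of $\zeta$ as input. The known efficient estimate is accurate to a factor of 3. We ask how accurate an efficient estimate can be, and show that the best possible factor is exactly 2, unless P = NP. This holds even when $\zeta$ is bounded: for every $\delta>0$ it is NP-hard to distinguish $\zeta\le 25$ from $\zeta\ge 50-\delta$. For smaller compactness we find a sharp threshold. With $K$ classes, $z$-compact matrices admit a polynomial time approximation scheme if $z\le K/(K-1)$, and for no larger $z$ unless P = NP. Exact calculation is NP-hard for every $z>1$. The factor 2 lower bound uses the recent Unique Games Theorem; the other results do not.

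## 1. Introduction

In multiclass prediction with expert advice, $N$ experts each predict one of $K$ classes on $M$ examples, and a learner tries to do almost as well as the best of them. The Hedge algorithm achieves this by observing all $M$ labels. Kumar, Abernethy and Saligrama (2022) showed that far fewer labels can suffice if the prediction matrix $\mathbf X\in[K]^{M\times N}$ is known in advance and a few examples may be played out of turn. When some expert errs on at most $\epsilon M$ examples, their algorithm ActiveHedge matches the regret bound of Hedge with a burn-in of $\tilde O(\zeta)$ rounds and $O(\zeta\epsilon M)$ further labels.

The parameter $\zeta$ is the *compactness* of $\mathbf X$. For a set of experts, count the examples on which the set is not unanimous, and divide by the largest number of examples on which two of its members disagree. The compactness is the maximum of this ratio over all sets.

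Since $\zeta$ does not involve the labels, a learner can try to calculate it before paying for any of them. But the maximum ranges over exponentially many sets. Kumar et al. give a 3-approximation in time $O(N^4M)$, and remark that exact calculation might be hard. We ask what the best efficient approximation is, and whether the problem becomes easier on the matrices that matter for learning, namely those with small $\zeta$.

First, we determine the best factor.

**Theorem 1.1** (Informal). *Compactness can be approximated within a factor of 2 in time $O(N^2M)$. Every smaller constant factor is NP-hard to achieve, even on binary matrices that are promised to be 50-compact.*

Second, we determine how strong the promise must be to permit arbitrary accuracy.

**Theorem 1.2** (Informal). *Fix $K\ge2$ and $z>1$, and consider $z$-compact matrices with $K$ classes.*

1. *Calculating the compactness exactly is NP-hard.*
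2. *If $z\le K/(K-1)$, there is a polynomial time approximation scheme.*
3. *If $z>K/(K-1)$, there is no such scheme unless P = NP.*

**Radius vs Diameter.** An example shows where the difficulty comes from. Take many experts whose predictions are orthogonal vectors in $\{\pm1\}^M$, and add the opposite of each. The ball of radius $M/2$ around any expert contains all the experts but one. A set of *diameter* $M/2$, in contrast, can contain only one expert from each opposite pair, so choosing such a set amounts to choosing a truth assignment. There are only polynomially many balls, and passing from diameters to radii loses at most a factor of 2. Theorem 1.1 says that no efficient method loses less.

**Related Work.** The closest work is that of Kumar et al. (2022), who define compactness and approximate it in their Theorem 4.1. We know of no earlier hardness result for it. Their Proposition 2.5 relates compactness to the disagreement coefficient of Hanneke (2007). Our 2-approximation is a short consequence of that connection, and our main contributions are the approximation scheme and the lower bounds.

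Diameter constraints in Hamming space have also been studied in clustering. Following Trevisan (2000), Fleischmann et al. (2023) use Hadamard codes, and replace the vertices of a hypergraph by clouds of points, to prove hardness within $1.5-\delta$ for partitioning into three sets of small diameter. They also show that reaching factor 2 for that problem requires instances of unbounded odd girth. Our objective is different, since it rewards coverage and ranges over all diameters at once, but we also use clouds and graphs of large girth.

Our clouds combine three known ideas. The first is to represent a point by a distribution on the cube, as in the transportation metrics of Khot & Naor (2006). The second is the embedding of $\mathbb Z_2$-homology covers of graphs into $\ell_1$ (Arzhantseva et al., 2012; Ostrovskii, 2012). The third is secret sharing (Shamir, 1979), which we use to keep the clouds of polynomial size. The threshold $K/(K-1)$ comes from the bound of Plotkin (1960).

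## 2. Notation, Setting, and Background

Rows of $\mathbf X\in[K]^{M\times N}$ are examples and columns are experts. We assume that $N\ge2$ and that the columns are distinct. The number of classes $K\ge 2$ is fixed, and we write
$$\kappa:=\frac{K}{K-1}.$$

### 2.1. Prediction Matrix Compactness

For $V\subseteq[N]$, the *points of contention* $\mathrm{PoC}(V)$ are the rows on which two members of $V$ differ. Let $\mathrm{dist}(j,j')=|\mathrm{PoC}(\{j,j'\})|$, let $\mathrm{DIAM}(V)$ be the largest distance within $V$, and let $B(j,r)=\{j':\mathrm{dist}(j,j')\le r\}$.

**Definition 2.1** (Kumar et al., 2022). For $|V|\ge2$ put
$$R(V):=\frac{|\mathrm{PoC}(V)|}{\mathrm{DIAM}(V)}.$$
The *compactness* of $\mathbf X$ is $\zeta:=\max_V R(V)$, and $\mathbf X$ is *$z$-compact* if $\zeta\le z$.

An $\alpha$-approximation returns a number in $[\zeta/\alpha,\zeta]$. Let $\alpha_K(z)$ be the infimum of the factors achievable in polynomial time on $z$-compact matrices with $K$ classes.

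### 2.2. Basics: Three Hard Problems

All reductions in this paper are deterministic and run in polynomial time once their constant parameters are fixed. We use the following results.

**Fact 2.2** (Gold, 1978). *Satisfiability is NP-hard for monotone CNF formulas, in which each clause has only positive or only negative literals.*

**Fact 2.3** (Håstad, 2001). *For every $\gamma>0$ there is a reduction from 3SAT to 3-CNF formulas that preserves satisfiability, and sends unsatisfiable inputs to formulas in which no assignment satisfies more than a $7/8+\gamma$ fraction of the clauses.*

**Fact 2.4.** *For every $C>1$ there are a rational $\varepsilon\in(0,1/C]$ and a reduction from 3SAT to multigraphs with the following property. If the input is satisfiable, some bipartition leaves at most an $\varepsilon$ fraction of the edges uncut. Otherwise every bipartition leaves at least a $C\varepsilon$ fraction uncut.*

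Fact 2.4 combines two results. For any fixed $\beta\in(0,1/2)$ and $\xi>0$, Khot et al. (2007), with Mossel et al. (2010), reduce Unique Games to distinguishing uncut weight at most $\beta+\xi$ from uncut weight at least $\arccos(1-2\beta)/\pi-\xi\ge 2\sqrt\beta/\pi-\xi$. Rounding the weights gives multigraphs. The required NP-hardness of Unique Games, with completeness arbitrarily close to 1 and soundness arbitrarily close to 0, was conjectured by Khot (2002) and is the main theorem of the preprint OpenAI (2026). Fact 2.4 is needed only for Theorem 4.3, which without that preprint is a Unique Games hardness result.

## 3. Algorithms And Performance Guarantees

### 3.1. A 2-Approximation

Define
$$\theta:=\max_{j\in[N],\ r\in[M]}\frac{|\mathrm{PoC}(B(j,r))|}{r}.$$
This is the disagreement coefficient of the uniform distribution on rows, maximized over the choice of center.

**Theorem 3.1.** *Every matrix satisfies $\zeta\le\theta\le2\zeta$, and $\theta$ can be calculated in time $O(N^2M)$. Thus $\theta/2$ is a 2-approximation.*

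Proposition 2.5 of Kumar et al. (2022) states the relation as an equality with $2\zeta$. It should be read as an upper bound, since a matrix with two experts has $\theta=\zeta=1$.

### 3.2. An Approximation Scheme

The scheme examines each ball at a fine resolution. If a small net covers the ball, we can try every union of cells of the net. Otherwise the ball contains many well separated experts, and by Ramsey's theorem some of them are nearly equidistant. Plotkin's bound then shows that these experts already have ratio close to $\kappa$ or larger.

Fix an integer $s\ge1$ and put $\delta=1/s$. Choose $n_0$ so that every coloring of the pairs of an $n_0$-element set with $\lceil\log_{1+\delta}(2/\delta)\rceil$ colors has a monochromatic subset of size $s+1$.

**Algorithm 1:** Approximate compactness

For each ordered pair of distinct experts $j,j'$, with $r=\mathrm{dist}(j,j')$:

1. Greedily grow a set $S\subseteq B(j,r)$ with pairwise distances greater than $\delta r$, until it is maximal or has size $n_0$.
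2. If $|S|=n_0$, let the *cells* be the singletons of $S$. Otherwise, split $B(j,r)$ into cells by assigning each expert to a nearest member of $S$.
3. Evaluate $R$ on every union of cells that contains at least two experts.

Return the best set found over all pairs.

**Theorem 3.2.** *On every matrix, Algorithm 1 runs in time $2^{n_0}\,\mathrm{poly}(N,M)$ and returns a set $V$ with*
$$R(V)\ge\frac{\min\{\zeta,\kappa\}}{1+4\delta}.$$

Both proofs are in Appendix A.

## 4. Hardness of calculating compactness

We begin by showing that no promise with $z>1$ makes exact calculation easy.

**Theorem 4.1.** *For every $z>1$, calculating the compactness of a $z$-compact binary matrix is NP-hard.*

The proof is in Appendix B. The next theorem shows that the range of the approximation scheme cannot be extended.

**Theorem 4.2.** *For every rational $z>\kappa$, approximating the compactness of $z$-compact matrices with $K$ classes is NP-hard within every constant factor smaller than $\min\{\kappa,\ 8z/(7z+\kappa)\}$.*

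Our main lower bound matches Theorem 3.1.

**Theorem 4.3.** *For every $\delta>0$ there is a reduction from 3SAT to 50-compact binary matrices such that satisfiable inputs give $\zeta\ge50-\delta$ and unsatisfiable inputs give $\zeta\le25$.*

Theorems 4.2 and 4.3 are proved in Appendix C. The second relies on the following lemma. Here $\mathrm{rd}(x,y)$ is the fraction of coordinates in which $x$ and $y$ differ.

**Lemma 4.4.** *For every $\gamma\in(0,1/4)$ there is a reduction from 3SAT to a list $(x_p)_{p\in P}$ of vectors in $\{\pm1\}^D$, whose indices come in pairs $\{p,-p\}$ with $x_{-p}=-x_p$, such that:*

1. *if the input is satisfiable, some $T\subseteq P$ with $|T|\ge(\frac12-\gamma)|P|$ has $\mathrm{rd}(x_p,x_{p'})\le\frac12+\gamma$ for all $p,p'\in T$;*
2. *otherwise, every $T\subseteq P$ with $|T|\ge\gamma|P|$ contains $p,p'$ with $\mathrm{rd}(x_p,x_{p'})\ge1-\gamma$.*

The lemma is proved in Appendix D. It does not control compactness, since a few nearby vectors may have a huge ratio. We therefore perturb the vectors so that all relative distances are at least $1/20$. This lowers the distance guaranteed in part 2 to about $0.95$, which would spoil the factor 2.

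To recover the loss, we add a second family of experts, namely the literals of a formula from Fact 2.3. Suppose the input is unsatisfiable. Then a set with diameter below 1 misses about an eighth of the rows that encode clauses, and this pays for diameters between $0.95$ and 1. Lemma 4.4 pays for the smaller diameters.

**Corollary 4.5.** *Assume P ≠ NP. Then $\alpha_K(z)=1$ for $1\le z\le\kappa$, and $\alpha_K(z)=2$ for $z\ge50$. For every $z>\kappa$,*
$$\min\Big\{\kappa,\frac{8z}{7z+\kappa}\Big\}\le\alpha_K(z)\le\min\Big\{\frac z\kappa,2\Big\}.$$

The corollary follows directly from Theorems 3.1, 3.2, 4.2 and 4.3. For fixed $K$ it gives $\alpha_K(z)-1=\Theta(\min\{z-\kappa,1\})$ above the threshold. We do not determine the exact value of $\alpha_K(z)$ for $\kappa<z<50$.

## References

- Arzhantseva, G., Guentner, E., and Špakula, J. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 2012.
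- Fleischmann, H., Karlov, K., Karthik C. S., Padaki, A., and Zharkov, S. Inapproximability of maximum diameter clustering for few clusters. arXiv:2312.02097, 2023.
- Gold, E. M. Complexity of automaton identification from given data. *Information and Control*, 1978.
- Hanneke, S. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.
- Håstad, J. Some optimal inapproximability results. *Journal of the ACM*, 2001.
- Khot, S. On the power of unique 2-prover 1-round games. In *STOC*, 2002.
- Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 2006.
- Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.
- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
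- Kumar, B., Abernethy, J., and Saligrama, V. ActiveHedge: Hedge meets active learning. In *ICML*, 2022.
- McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
- Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.
- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
- Ostrovskii, M. I. Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*, 2012.
- Papadimitriou, C. H. and Yannakakis, M. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.
- Plotkin, M. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 1960.
- Shamir, A. How to share a secret. *Communications of the ACM*, 1979.
- Trevisan, L. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. *SIAM Journal on Computing*, 2000.

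## A. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* If $j\in V$ and $r=\mathrm{DIAM}(V)$, then $V\subseteq B(j,r)$, so $R(V)\le\theta$. Conversely, a ball of radius $r$ has diameter at most $2r$, and so at most $2\zeta r$ points of contention.

All pairwise distances can be found in time $O(N^2M)$. Row $i$ lies in $\mathrm{PoC}(B(j,r))$ exactly when
$$r\ge r_{i,j}:=\min\{\mathrm{dist}(j,j'):X_{i,j'}\ne X_{i,j}\},$$
where $\min\emptyset=\infty$. For each $j$ these numbers take time $O(NM)$ to find. A cumulative count then gives $|\mathrm{PoC}(B(j,r))|$ for all $r$ in time $O(M)$. ∎

*Proof of Theorem 3.2.* There are fewer than $N^2$ iterations, each evaluating at most $2^{n_0}$ sets. This gives the running time.

Suppose that some iteration reaches $|S|=n_0$. All distances in $S$ lie in $(\delta r,2r]$. Color each pair by the interval $(\delta r(1+\delta)^{i-1},\delta r(1+\delta)^i]$ that contains its distance. We obtain $V\subseteq S$ of size $s+1$ with all distances in $[a,(1+\delta)a]$, for some $a>0$.

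A row splits $V$ into at most $K$ classes, so it separates at most $(s+1)^2/(2\kappa)$ pairs. Summing over the rows gives
$$|\mathrm{PoC}(V)|\,\frac{(s+1)^2}{2\kappa}\ge a\,\frac{s(s+1)}2 .$$
Thus $|\mathrm{PoC}(V)|\ge\kappa a/(1+\delta)$, and $R(V)\ge\kappa/(1+\delta)^2\ge\kappa/(1+4\delta)$. The algorithm evaluates this set.

Now suppose that no iteration reaches $n_0$. Let $R(V^*)=\zeta$, and consider an iteration with $j,j'\in V^*$ and $r=\mathrm{DIAM}(V^*)$. Since $S$ is maximal, each cell has diameter at most $2\delta r$. The union of the cells that meet $V^*$ contains $V^*$ and has diameter at most $(1+4\delta)r$. Its ratio is therefore at least $\zeta/(1+4\delta)$. ∎

## B. Proof of Theorem 4.1

From now on we write two of the classes as $\pm1$. A row *marks* a set of experts if they predict $+1$ and all others predict $-1$. Such a row can lie in $\mathrm{PoC}(V)$ only if $V$ contains a marked expert. We repeatedly use the rows of a Hadamard matrix of order $L$, where $L$ is a power of two. These are $L$ pairwise orthogonal vectors in $\{\pm1\}^L$.

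*Proof of Theorem 4.1.* Take a monotone formula with $n$ variables, $m$ clauses and $o$ occurrences of literals, with no literal repeated within a clause. The *left* experts are $x_0,\dots,x_{n+1}$ and the *right* experts are $y_0,\dots,y_n$. For $1\le a\le n$, the experts $x_a$ and $y_a$ stand for the positive and negative literals of variable $a$. The other three are dummies.

Let $h_0,\dots,h_{n+1}$ be distinct Hadamard rows of length $L\le2(n+2)$. Fix an integer $q\ge3$ with $1+2/q\le z$, and set
$$E=L+m+o,\qquad A=qE,\qquad \Lambda=q(n+1)A.$$
The matrix has four kinds of rows.

1. There are $\Lambda$ *separator rows*, equal to $+1$ on the left and $-1$ on the right. Each occurrence of a literal is given a separator row of its own, in which that literal's entry is flipped.
2. For each $s\in\{0,\dots,n\}$ and $\xi\in\{\pm1\}$ there are $A$ *line rows*, on which $x_a$ predicts $\mathrm{sgn}(a-s-\frac12)$ and $y_b$ predicts $\xi\,\mathrm{sgn}(b-s-\frac12)$.
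3. On $L$ *code rows*, we put $x_a=h_a$ and $y_a=-h_a$ for $1\le a\le n$. The dummies are $x_0=h_0$, $x_{n+1}=-h_0$ and $y_0=h_{n+1}$.
4. For each clause, one *clause row* marks its literals.

Thus $M=\Lambda+2(n+1)A+L+m$.

Consider a left expert and a right expert. No clause contains both. Each occurrence of either one therefore adds 1 to their distance through a clause row, and subtracts 1 through a separator row. So their distance is
$$D_0:=\Lambda+(n+1)A+L/2,$$
unless they are complementary literals, in which case it is $D_0+L/2$. Our parameters give
$$1+\frac1{q+2}\le\frac M{D_0}\le1+\frac2q\le z.$$

Suppose $V$ lies on one side, and its largest and smallest indices differ by $\ell\ge1$. Then $\mathrm{DIAM}(V)\ge2A\ell$ and $|\mathrm{PoC}(V)|\le2A\ell+E\le D_0$. Hence $\mathrm{DIAM}(V)\le D_0$ and $R(V)\le1+1/(2q)<M/D_0$.

If $V$ meets both sides, then $R(V)\le M/D_0$. Equality holds exactly when $V$ has no complementary literals and every row is in $\mathrm{PoC}(V)$. The literals of such a set satisfy every clause. Conversely, the true literals of a satisfying assignment, together with the three dummies, form such a set, because the dummies alone put all rows of the first three kinds in contention.

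So the matrix is always $z$-compact, and $\zeta=M/D_0$ exactly when the formula is satisfiable. Fact 2.2 completes the proof. ∎

## C. Proofs of Theorems 4.2 and 4.3

In this section the rows form two or three groups. Each group has a fixed rational total weight, shared equally among its rows, and we measure $\mathrm{PoC}$ and distances by weight. Repeating rows gives an unweighted matrix of polynomial size with the same ratios $R(V)$.

*Proof of Theorem 4.2.* Put $W=z/\kappa-1$ and fix a small $\gamma>0$. Take $\lceil\max\{1,W\}/\gamma\rceil$ copies of the formula from Fact 2.3, on disjoint variables. This does not change the satisfiable fraction of clauses. Let $n\ge1/\gamma$ be the total number of variables, and name them by distinct strings $u\in\{0,1\}^b$, where $b=\lceil\log_2n\rceil$. The experts are the $2n$ literals.

There is one *code row* for each $(a_0,a)\in\mathbb Z_K\times\mathbb Z_K^b$, and these rows have total weight 1. On this row the positive literal of $u$ predicts $a_0+\langle a,u\rangle\in\mathbb Z_K$, and the negative literal predicts that value plus 1. Complementary literals differ on every code row. Literals of different variables make independent uniform predictions on a random code row, so they differ on weight $1/\kappa$.

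The *clause rows* mark the literals of each clause, and have total weight $W$. Each expert is marked on weight at most $\gamma$.

All distances are at least $1/\kappa$, so $\zeta\le\kappa(1+W)=z$.

If the formula is satisfiable, let $V$ consist of the $n$ true literals of a satisfying assignment. View their predictions on a random code row as $K$th roots of unity. These random variables are orthonormal, so the squared modulus of their sum has mean $n$. It equals $n^2$ on a unanimous row, so the unanimous code rows have weight at most $1/n\le\gamma$. Every clause row is in contention. Therefore
$$\zeta\ge\frac{1+W-\gamma}{1/\kappa+2\gamma}.$$

Now suppose the input is unsatisfiable. A set containing complementary literals has ratio at most $1+W$. Any other set extends to an assignment, and has ratio at most $\kappa(1+(\frac78+\gamma)W)$.

As $\gamma\to0$, the ratio of our bounds in the two cases tends to
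$$\min\Big\{\kappa,\frac{1+W}{1+7W/8}\Big\}=\min\Big\{\kappa,\frac{8z}{7z+\kappa}\Big\}.\qquad∎$$

*Proof of Theorem 4.3.* Fix a positive rational $\gamma\le\min\{1/200,\delta/350\}$ and let $\nu=\lceil12/\gamma\rceil$. Apply both Fact 2.3 and Lemma 4.4 to the input, and take $\nu$ disjoint copies of each result. The experts are all the literals, together with the *point experts* $(c,p)\in[\nu]\times P$.

Choose distinct Hadamard rows $h_u$, $h_c$ and $h_{c,p}$, one for each variable $u$, each copy $c$ and each point expert. Let $\mathbf 1$ be the all-ones vector of length $D$. We assign a vector to each expert:

- the two literals of $u$ get ten concatenated copies of $\mathbf 1\otimes h_u$ and of $-\mathbf 1\otimes h_u$, respectively;
- the expert $(c,p)$ gets nine copies of $x_p\otimes h_c$, followed by $\mathbf 1\otimes h_{c,p}$.

The coordinates of these vectors are the *code rows*, of total weight 1. On these rows, two distinct experts are at distance
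$$\begin{cases}1&\text{if they are complementary literals,}\\ 0.9\,\mathrm{rd}(x_p,x_{p'})+0.05&\text{if they are }(c,p)\text{ and }(c,p'),\\ 1/2&\text{otherwise.}\end{cases}$$

The *clause rows* mark the literals of each clause, and have total weight 12. The *pair rows* mark each set $\{(c,p),(c,-p)\}$, and also have total weight 12. The rows that mark experts of any one copy, of the formula or of $P$, have weight $12/\nu\le\gamma$.

**The promise.** If $V$ lies within one copy of $P$, then $R(V)\le(1+\gamma)/0.05\le25$. Every other $V$ has diameter at least $1/2$. Since the total weight is 25, the matrix is 50-compact.

**Satisfiable inputs.** Let $V$ consist of the true literals of a satisfying assignment and of $[\nu]\times T$, where $T$ is given by Lemma 4.4. Then $\mathrm{DIAM}(V)\le\frac12+3\gamma$.

As in the previous proof, the true literals put code rows of weight at least $1-\gamma$ in contention. Every clause row is in contention. The set $T$ contains no pair $\{p,-p\}$, so it meets at least a $1-2\gamma$ fraction of the pairs, and the corresponding pair rows are in contention. Thus
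$$R(V)\ge\frac{(1-\gamma)+12+12(1-2\gamma)}{1/2+3\gamma}=\frac{50(1-\gamma)}{1+6\gamma}\ge50-350\gamma\ge 50-\delta.$$

**Unsatisfiable inputs.** We have already handled sets within one copy of $P$, so assume $\mathrm{DIAM}(V)\ge1/2$. If $V$ contains complementary literals, its diameter is at least 1 and $R(V)\le25$.

Otherwise the literals in $V$ extend to an assignment, so the clause rows in contention have weight at most $10.5+12\gamma$. There are two cases.

- If $V$ contains at least a $\gamma$ fraction of some copy of $P$, Lemma 4.4 gives $\mathrm{DIAM}(V)\ge0.95-0.9\gamma$. Since $\gamma\le1/200$,
$$R(V)\le\frac{23.5+12\gamma}{0.95-0.9\gamma}\le25 .$$
- If it does not, the pair rows in contention have weight at most $24\gamma$, and $R(V)\le2(11.5+36\gamma)\le25$. ∎

## D. Proof of Lemma 4.4

We first prove an analogue of the lemma for distances in a graph of bounded degree. We then represent each vertex of the graph by a cloud of words, and finally turn the words into sign vectors. The *density* of a subset is its size divided by the size of the whole set.

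### D.1. A hard problem on graphs

**Lemma D.1.** *For every integer $k\ge1$ and every $\eta\in(0,1/2)$ there are a constant $\Delta$ and a reduction from 3SAT to graphs $H$ of maximum degree at most $\Delta$, equipped with a fixed-point-free involutive automorphism $v\mapsto-v$, such that:*

1. *if the input is satisfiable, some vertex set $A$ of density at least $\frac12-\eta$ has $d_H(A,-A)>k$;*
2. *otherwise, every vertex set $A$ of density at least $\eta$ has $d_H(A,-A)\le1$.*

*Proof.* Apply Fact 2.4 with a large constant $C$, to be chosen in terms of $k$ and $\eta$.

**Bounding the degree.** In a signed graph, a $\pm1$ assignment $\sigma$ *satisfies* an edge $uv$ of sign $s$ if $\sigma(u)\sigma(v)=s$. We use the expander replacement of Papadimitriou & Yannakakis (1991). Make a vertex for each half-edge, and join the two halves of each edge with sign $-1$. On the half-edges at each original vertex, place a loopless expander of constant degree with signs $+1$, in which each set $S$ of at most half the vertices has at least $|S|$ outgoing edges.

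Giving each expander its majority value never increases the number of violated edges. So the minimum number of violations equals the original minimum number of uncut edges.

After halving $\varepsilon$, we have a loopless signed multigraph on a set $U$ of $n$ vertices, with degrees at most an absolute constant $d$. Its minimum number of violations is at most $\varepsilon n$ for satisfiable inputs and at least $C\varepsilon n$ otherwise. We still have $\varepsilon\le1/C$.

**The graph.** Put $\Lambda=(d+1)^{3k}$ and $t=\lfloor\eta/(\varepsilon\Lambda)\rfloor$. Taking $C\ge\Lambda/\eta$ ensures that $t\ge\eta/(2\varepsilon\Lambda)$.

The vertex set of $H$ is $U^t\times\{\pm1\}$, with $-(x,a)=(x,-a)$. In one *step* from $(x,a)$, each coordinate of $x$ either stays or crosses one edge, and $a$ is multiplied by the signs of all crossed edges. Two distinct vertices are adjacent in $H$ if they are at most three steps apart. The degree is at most $\Delta=(d+1)^{3t}$.

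**Satisfiable inputs.** Let $\sigma$ violate at most $\varepsilon n$ edges. Call $u\in U$ *good* if its distance from every endpoint of a violated edge exceeds $3k$. All but a $2\varepsilon\Lambda$ fraction of $U$ is good. So the set
$$A=\Big\{\Big(x,\prod_i\sigma(x_i)\Big):\text{every }x_i\text{ is good}\Big\}$$
has density at least $(1-2t\varepsilon\Lambda)/2\ge\frac12-\eta$.

A walk of at most $3k$ steps from $A$ crosses only satisfied edges, so it preserves $a\prod_i\sigma(x_i)$. This quantity is $1$ on $A$ and $-1$ on $-A$. Hence $d_H(A,-A)>k$.

**Unsatisfiable inputs.** Call $T\subseteq U$ *balanced* if some assignment satisfies all edges inside $T$. Let $\partial T$ be the set of vertices outside $T$ with a neighbor in $T$. We claim that there is $w:U\to[0,d]$ with
$$\sum_{u\in T}w(u)\le|\partial T|\quad\text{for all balanced }T,\qquad\qquad\sum_{u\in U}w(u)\ge\frac{C\varepsilon n}{d}.\tag{1}$$

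To see this, maximize $\sum_u w(u)$ over $w\ge0$ subject to the first condition. Singletons are balanced, so $w\le d$. By linear programming duality, the maximum equals $\sum_T\lambda_T|\partial T|$ for some weights $\lambda_T\ge0$ on balanced sets, where $\sum_{T\ni u}\lambda_T\ge1$ for all $u$.

Fix a satisfying assignment for each balanced set, and round as in Kleinberg & Tardos (2002). That is, draw sets independently with probabilities proportional to $\lambda_T$, and let each vertex take its value from the first set containing it. An edge can be violated only if the first set meeting it contains exactly one endpoint. The sets meeting the edge have total weight at least 1, so this has probability at most the total weight of the sets containing exactly one endpoint. At most $d|\partial T|$ edges leave $T$. The expected number of violations is thus at most $d\sum_T\lambda_T|\partial T|$. It is also at least $C\varepsilon n$, which proves (1).

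Now let $d_H(A,-A)>1$, so that $A$ and $-A$ are at least four steps apart. Let $A^+$ be the set of vertices within one step of $A$. Then $A^+$ and $-A^+$ are at least two steps apart.

Let $S$ and $S^+$ be the projections of $A$ and $A^+$ to $U^t$. Each $x\in S^+$ has a unique sign $f(x)$ with $(x,f(x))\in A^+$. Suppose $x,x'\in S^+$ differ in one coordinate, across an edge of sign $s$. Then $(x',sf(x))\notin-A^+$, and so $f(x')=sf(x)$. Thus $S^+$ meets every axis-parallel line of $U^t$ in a balanced set.

Put $S_0=S$. For $i=1,\dots,t$, obtain $S_i$ from $S_{i-1}$ by adding all tuples reached by moving coordinate $i$ across one edge. All these sets lie in $S^+$. Applying (1) on each line in direction $i$ gives
$$|S_i|-|S_{i-1}|\ge\sum_{x\in S_{i-1}}w(x_i)\ge\sum_{x\in S}w(x_i).$$

Let $x$ be uniform in $U^t$, and let $Z=\sum_iw(x_i)$. Summing over $i$ shows that $\mathbf E[Z\,\mathbb 1_{x\in S}]\le1$. The mean of $Z$ satisfies $\mu\ge tC\varepsilon/d\ge C\eta/(2d\Lambda)$, and its variance is at most $d\mu$. By Chebyshev's inequality,
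$$\mathbf P[x\in S]\le\mathbf P[Z<\mu/2]+\frac2\mu\le\frac{4d+2}{\mu}.$$
For large $C$ this is less than $\eta$. Since $|A|=|S|$, the density of $A$ is less than $\eta$. ∎

### D.2. Representing vertices by clouds

Fix an integer $q\ge2$ and set $k=\lceil q\ln q\rceil$. It is essential that this choice does not depend on the degree of the graph, because $\Delta$ in Lemma D.1 depends on $k$.

In a properly edge-colored graph, let $v\cdot a$ be the neighbor of $v$ along color $a$, or $v$ itself if there is none. Each color acts as an involution, and we extend the notation to sequences of colors. A sequence is *reduced* if consecutive colors differ. We first construct a template of constant size, using a homology cover.

**Lemma D.2.** *For every $c\ge2$ there are a finite $c$-regular graph $G$ of girth greater than $2k+2$, properly edge-colored with $c$ colors, an integer $m$ divisible by $q$, and functions $\phi_1,\dots,\phi_m$ on its vertices, such that:*

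1. *adjacent vertices agree on exactly $(1-1/q)m$ of the functions;*
2. *vertices at distance greater than $k$ agree on fewer than $m/q$ of them.*

*Proof.* The colors act as involutions on the ball of radius $2k+2$ in the properly colored $c$-regular tree. Every nonempty reduced sequence of length at most $2k+2$ moves the root. So the Cayley graph $G_0$ of the finite group that these involutions generate has girth greater than $2k+2$. Fix a vertex $o$ of $G_0$.

The vertices of $G$ are the pairs $(y,F)$, where $y$ is a vertex of $G_0$ and $F$ is a set of edges of $G_0$ whose odd-degree vertices are $\{o\}\triangle\{y\}$. Color $a$ sends $(y,F)$ to $(y\cdot a,F\triangle\{e\})$, where $e$ is the edge of color $a$ at $y$. This graph covers $G_0$, so its girth also exceeds $2k+2$.

Suppose that $(y,F)$ and $(y',F')$ satisfy $|F\triangle F'|\le k$. Then $F\triangle F'$ is a forest whose odd-degree vertices are $\{y\}\triangle\{y'\}$. It is therefore a path from $y$ to $y'$, possibly empty. Following this path in $G$ shows that the two vertices are at distance at most $k$.

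Index the functions by $\pi\in[q]^{E(G_0)}$, and set $\phi_\pi(y,F)=F\cap\{e:\pi_e=1\}$. Two vertices agree on a fraction $(1-1/q)^{|F\triangle F'|}$ of the functions. This fraction is $1-1/q$ for adjacent vertices. It is less than $e^{-k/q}\le1/q$ when $|F\triangle F'|>k$. ∎

**Lemma D.3.** *For every $\Delta$ there are a constant $m$ and a polynomial time algorithm that, given a graph $H$ of maximum degree at most $\Delta$, assigns to each vertex $v$ a nonempty list $\mathcal W_v$ of words of length $m$. All lists have the same size, and:*

1. *if $u,v$ are adjacent, the uniform distributions on $\mathcal W_u$ and $\mathcal W_v$ have a coupling under which the two words always differ in at most $m/q$ positions;*
2. *if $d_H(u,v)>k$, every word of $\mathcal W_u$ agrees with every word of $\mathcal W_v$ in fewer than $m/q$ positions.*

*Proof.* The idea is to place the names of the vertices near $v$ on the template, and to split each name into secret shares. A word will hold enough shares to recover $v$, but too few to reveal anything about a distant name.

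Greedily edge-color $H$ with $c=2\Delta$ colors, and take $G$ and $\phi_1,\dots,\phi_m$ from Lemma D.2. Put $\tau=m/q$. Let $\mathbb F$ be a prime field whose size is larger than $\max\{m,|H|\}$ and at most twice this number. Identify the vertices of $H$ with distinct elements of $\mathbb F$, and the positions $i\in[m]$ with distinct nonzero elements.

Let $f=(f_h)_{h\in G}$ be a family of polynomials over $\mathbb F$ of degree less than $\tau$. For $g\in G$, define the word $\omega(g,f)$ to have $i$th symbol
$$\Big(\phi_i(g),\ \big(f_h(i)\big)_{h:\ \phi_i(h)=\phi_i(g)}\Big).$$

For $r\le k+1$, say that $f$ *fits $(v,g)$ to radius $r$* if
$$f_{g\cdot\mathbf a}(0)=v\cdot\mathbf a\quad\text{for every color sequence }\mathbf a\text{ of length at most }r.$$
These conditions are consistent. By the girth bound, two such sequences with the same endpoint in $G$ have the same reduction, and hence the same endpoint in $H$.

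The list $\mathcal W_v$ has one entry $\omega(g,f)$ for every $g\in G$ and every $f$ that fits $(v,g)$ to radius $k$. The number of such $f$ is the same for all $(v,g)$. It is at most $|\mathbb F|^{\tau|G|}$, which is polynomial in $|H|$.

**Part 1.** Let $v=u\cdot a$. Draw $g$ uniformly, put $g'=g\cdot a$, and draw $f$ uniformly among the families that fit $(u,g)$ to radius $k+1$. Then $g'$ is uniform, and $f$ fits both $(u,g)$ and $(v,g')$ to radius $k$. The words $\omega(g,f)$ and $\omega(g',f)$ agree wherever $\phi_i(g)=\phi_i(g')$, so they differ in at most $m/q$ positions.

It remains to check the marginals. Given $g$, the polynomials $f_h$ are independent. Compared with the definition of $\mathcal W_v$, we have imposed extra conditions only on values $f_h(0)$ with $d_G(g',h)>k$. By Lemma D.2, the word $\omega(g',f)$ contains the values of such an $f_h$ at fewer than $\tau$ points, all nonzero. By interpolation, these values are independent and uniform whether or not $f_h(0)$ is prescribed. So $\omega(g',f)$ has the law of a uniform entry of $\mathcal W_v$. The same argument applies to $\omega(g,f)$ and $\mathcal W_u$.

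**Part 2.** Suppose that the entries $\omega(g,f)$ of $\mathcal W_u$ and $\omega(g',f')$ of $\mathcal W_v$ agree in at least $\tau$ positions. By Lemma D.2, $g=g'\cdot\mathbf a$ for a sequence $\mathbf a$ of length at most $k$. At each of these positions $i$, both symbols have an entry indexed by $h=g$, so $f_g(i)=f'_g(i)$. The degrees are less than $\tau$, so $f_g=f'_g$. Hence
$$u=f_g(0)=f'_g(0)=v\cdot\mathbf a,$$
and $d_H(u,v)\le k$. ∎

### D.3. From clouds to sign vectors

*Proof of Lemma 4.4.* Set $\eta=\gamma/2$, $q=\lceil4/\gamma\rceil$ and $k=\lceil q\ln q\rceil$. Choose an integer $\ell$ with $e^{-2\ell/q^2}<\eta$. Take $H$ from Lemma D.1 and the lists $\mathcal W_v$ from Lemma D.3.

Consider the triples $(a,b,\xi)$, where $a,b$ are symbols occurring in the lists and $\xi\in\{\pm1\}$. The map $(a,b,\xi)\mapsto(b,a,-\xi)$ splits these polynomially many triples into pairs. Give each pair its own Hadamard row, and let $\psi$ send the two members of the pair to this row and to its negative.

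A *block* of $v$ is an element $(\omega,\omega',\xi)$ of $\mathcal W_v\times\mathcal W_{-v}\times\{\pm1\}$. Its vector is the concatenation of $\psi(\omega_i,\omega'_i,\xi)$ over $i\in[m]$. Its *mirror* $(\omega',\omega,-\xi)$ is a block of $-v$ with the opposite vector.

Let $P_v$ be the set of sequences of $\ell$ blocks of $v$, and let $P$ be the disjoint union of the sets $P_v$. These sets all have the same polynomial size. For $p\in P_v$, let $x_p$ concatenate the vectors of its blocks, and let $-p\in P_{-v}$ be the sequence of their mirrors. Then $x_{-p}=-x_p$.

**Satisfiable inputs.** Take $A$ from Lemma D.1 and put $T=\bigcup_{v\in A}P_v$. Its density is at least $\frac12-\gamma$.

Compare a block of $u\in A$ with a block of $v\in A$. At each position $i$, the two values of $\psi$ are equal, orthogonal or opposite. They can be opposite only if the first word of the first block, from $\mathcal W_u$, agrees at $i$ with the second word of the second block, from $\mathcal W_{-v}$. Since $d_H(u,-v)>k$, this happens at less than a $1/q$ fraction of the positions. So all relative distances within $T$ are at most $\frac12+\frac1q\le\frac12+\gamma$.

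**Unsatisfiable inputs.** Let $T$ have density at least $\gamma=2\eta$. Then
$$A=\{v:|T\cap P_v|\ge\eta|P_v|\}$$
has density at least $\eta$. By Lemma D.1, there are $u,v\in A$ such that $u$ and $-v$ are equal or adjacent. Define
$$F(p)=\min_{p'\in T\cap P_u}\mathrm{rd}(x_p,x_{p'}).$$

Changing one block changes $F$ by at most $1/\ell$. By Lemma E.1, on each of $P_u$ and $P_{-v}$, the probability that $F$ deviates from its mean by at least $1/q$ in a given direction is less than $\eta$. Since $F$ vanishes on at least an $\eta$ fraction of $P_u$, its mean on $P_u$ is less than $1/q$.

The vertices $-u$ and $v$ are also equal or adjacent. Couple the first words and the second words of each block independently, using Lemma D.3 or the identity coupling, and use the same signs $\xi$. This couples the uniform distributions on $P_u$ and $P_{-v}$ within relative distance $2/q$. So the mean of $F$ on $P_{-v}$ is less than $3/q$, and $F\ge4/q$ on less than an $\eta$ fraction of $P_{-v}$.

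The set $\{-p:p\in T\cap P_v\}$ has density at least $\eta$ in $P_{-v}$, so it contains a point with $F<4/q$. Thus there are $p,p'\in T$ with $\mathrm{rd}(-x_p,x_{p'})<4/q$. This means that $\mathrm{rd}(x_p,x_{p'})>1-4/q\ge1-\gamma$. ∎

## E. Auxiliary lemma

**Lemma E.1** (McDiarmid, 1989). *Let $F$ be a function of $\ell$ independent random variables, such that changing any one of them changes $F$ by at most $1/\ell$. For every $a>0$, each of $\mathbf P[F\ge\mathbf EF+a]$ and $\mathbf P[F\le\mathbf EF-a]$ is at most $e^{-2\ell a^2}$.*
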